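# Hyperrobust Learning Collapses to Num by a Single Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Ott and Stephan proved that a class of recursive functions is hyperrobustly Ex-learnable iff it is contained in an enumerable family of total functions. This note gives a short, self-contained proof. From the learner one builds a total predictor and one primitive recursive operator such that every prediction error on a function causes a mind change on its image. No dominating function is needed, and the programs conjectured by the learner are never run. The same proof covers learning with finitely many anomalies.

## 1 Introduction

A class of functions may be learnable only because its members display their own programs among their values. Bārzdiņš suggested excluding such classes by demanding that learnability survive effective transformations of the data, and he conjectured that only learning by enumeration would remain. Fulk [5] refuted the conjecture, and Jain, Smith and Wiehagen [7] showed that even some self-referential classes survive. In these results each transformation may have its own learner. Ott and Stephan [10] asked instead for one learner which copes with all primitive recursive transformations. They called this hyperrobust learning and proved that

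> a class is hyperrobustly Ex-learnable iff it is in Num.

Their proof has three stages. First, they show that one recursive function dominates the whole class [10, Theorem 2.4], using Podnieks' characterization [11] of behaviourally correct learning and an operator which diagonalizes against a partial predictor. Second, they use the dominating function to define another operator, which inserts blocks of zeros so long that the learner's conjecture either halts in time or is abandoned. Third, they extract a common bound on running times and use the fact that a class with such a bound is in Num [10, Theorem 2.7]. The theorem also appears in the journal version of [10] and in the survey of Jain and Stephan [8]; the comparison made here is with the conference version, the only one of these texts consulted in full.

The proof below does without these three stages. Its operator translates each input value into a block of output values in such a way that

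> at most one input value leaves the learner's guess unchanged, and this value can be computed in advance.

If the learner converges on the output, then the input must take this value almost everywhere. So the input can be computed from a finite initial segment of itself.

Two ingredients come from Ott and Stephan: stretching the input to gain time, and using a large input value as a resource for diagonalization. The simplification is to choose between the two at each step, by a threshold which depends on the output so far, and to compare the learner's guesses with each other instead of running them. Forcing mind changes on a learner for a dense class is classical [1, 3], and the final passage from a predictor to an enumeration is that of Bārzdiņš and Freivalds [2]. All of these steps are proved here.

The notation is as follows. A string is a finite sequence of natural numbers, $\lambda$ is the empty string and $f[x]$ is the string $f(0)\ldots f(x-1)$. The string $\sigma a^t$ consists of $\sigma$ followed by $t$ copies of $a$, and $\sigma a^\infty$ is the corresponding eventually constant function. A *learner* is a total recursive map $M$ from strings to numbers. It *converges* on $f$ to $e$ iff $M(f[x]) = e$ for almost all $x$. It Ex-*learns* a class iff it converges on each member to a program for that member. A class is in Num iff it is contained in an *enumerable family* $f_0, f_1, \ldots$, that is, one for which $(i,x) \mapsto f_i(x)$ is total recursive. For further background see Odifreddi [9] and Zeugmann and Zilles [12].

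## 2 General Facts

Fix a standard numbering $\tau_0, \tau_1, \ldots$ of all strings under which the usual operations on strings are primitive recursive. The following definition is that of Ott and Stephan.

**Definition 2.1** (a) An operator $\Theta$ is *primitive recursive* iff it has the form
$$\Theta(f)(x) = g(x, f(0)f(1)\ldots f(h(x)))$$
with $g$ and $h$ primitive recursive.

(b) For a class $S$ of recursive functions, $[S]$ consists of all $\Theta(f)$ with $f \in S$ and $\Theta$ primitive recursive. $S$ is *hyperrobustly* Ex-*learnable* iff some learner Ex-learns $[S]$.

Two routine facts are used. The first is Gold's learning by enumeration [6], and the second is the folklore observation that a learner can be slowed down.

**Fact 2.2** (a) *Every class in* Num *is* Ex-*learnable.*

(b) *For every learner $M$ there is a primitive recursive learner which converges on $f$ to $e$ whenever $M$ does.*

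**Proof** (a) Given the family $f_0, f_1, \ldots$ and the input $\sigma$, output a fixed program for the first $f_i$ with $i \le |\sigma|$ which extends $\sigma$, and output $0$ if there is none. On a member $f$ of the family, this settles on the least $i$ with $f_i = f$.

(b) On input $\sigma$, output $M(\rho)$ for the longest prefix $\rho$ of $\sigma$ on which $M$ halts within $|\sigma|$ steps, and output $0$ if there is none. Along any function, the length of $\rho$ tends to infinity. ∎

## 3 Hyperrobust Ex-Learning is Learning by Enumeration

A learner for the eventually constant functions tells any finitely many constant continuations of a string apart, provided that they are long enough. This takes care of small input values. A large input value gives the operator enough time to find a mind change by direct search, and the value itself can then be discarded.

**Theorem 3.1** (Ott and Stephan) *The hyperrobustly* Ex-*learnable classes are exactly the classes in* Num.

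**Proof** Let $S$ be contained in the enumerable family $f_0, f_1, \ldots$ Listing all pairs $(g,h)$ of primitive recursive functions gives an effective list $\Theta_0, \Theta_1, \ldots$ of the primitive recursive operators. The functions $\Theta_e(f_i)$ form an enumerable family containing $[S]$, and Fact 2.2(a) applies.

For the converse, let $M$ Ex-learn $[S]$. One may assume that $S$ is nonempty and, by Fact 2.2(b), that $M$ is primitive recursive. Since an operator may ignore its input, $[S]$ contains every function $\sigma a^\infty$. Different functions have different programs, so for all $\sigma$ and all $a \ne b$,
$$M(\sigma a^t) \neq M(\sigma b^t) \quad\text{for almost all } t. \tag{1}$$

*The operator.* For every string $\sigma$, let

- $k(\sigma)$ be the least $k$ such that $\tau_k$ properly extends $\sigma$ and $M(\tau_k) \neq M(\sigma)$;
- $t(\sigma)$ be the least $t \ge k(\sigma)$ such that the guesses $M(\sigma a^t)$ with $a < k(\sigma)$ are pairwise different.

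Both numbers exist by (1); for the first, note that two different guesses $M(\sigma 0^t)$ and $M(\sigma 1^t)$ cannot both equal $M(\sigma)$. So the function
$$E(\sigma,a) = \begin{cases} \sigma a^{t(\sigma)} & \text{if } a < k(\sigma); \\ \tau_{k(\sigma)} & \text{if } a \ge k(\sigma) \end{cases}$$
is total recursive, and $E(\sigma,a)$ always properly extends $\sigma$. Define
$$\theta(\lambda) = \lambda, \qquad \theta(\rho a) = E(\theta(\rho),a), \qquad \Theta(f) = \lim_x \theta(f[x]).$$

*The operator is primitive recursive.* Define $E_n$ and $\theta_n$ like $E$ and $\theta$, but with the block length $t(\sigma)$ cut down to $\min\{t(\sigma),n\}$. A search bounded by $a$ decides whether $k(\sigma) \le a$ and, if so, finds $k(\sigma)$. Since $k(\sigma) \le t(\sigma)$, searches bounded by $n$ suffice to find $\min\{t(\sigma),n\}$. Hence $E_n(\sigma,a)$, and with it $\theta_n(\rho)$, is primitive recursive in all its arguments, including $n$.

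If no block is cut in computing $\theta_n(f[n])$, this string equals $\theta(f[n])$ and has length at least $n$. Otherwise both strings extend the string $\sigma a^n$ produced at the first cut. In either case $\theta_n(f[n])$ begins with the first $n$ values of $\Theta(f)$. Taking $n = x+1$ shows that $\Theta$ satisfies Definition 2.1(a) with $h(x) = x$.

*The enumeration.* Consider the equation $M(E(\sigma,a)) = M(\sigma)$. By the choice of $k(\sigma)$, it has no solution $a \ge k(\sigma)$. By the choice of $t(\sigma)$, it has at most one solution $a < k(\sigma)$. Let $p(\sigma)$ be the solution if there is one, and $0$ otherwise. Only the values below $k(\sigma)$ have to be tested, so $p$ is total recursive. Therefore the recursion
$$f_i(x) = \begin{cases} \tau_i(x) & \text{if } x < |\tau_i|; \\ p(\theta(f_i[x])) & \text{otherwise} \end{cases}$$
defines an enumerable family.

Now let $f \in S$. Since $M$ converges on $\Theta(f) \in [S]$, almost all $x$ satisfy
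$$M\bigl(E(\theta(f[x]),f(x))\bigr) = M\bigl(\theta(f[x+1])\bigr) = M\bigl(\theta(f[x])\bigr),$$
and hence $f(x) = p(\theta(f[x]))$. If $\tau_i$ is a prefix of $f$ which covers the finitely many exceptions, then $f = f_i$ by induction on $x$. So $S$ is in Num. ∎

## 4 Anomalies and Closure Properties

The correctness of the learner's programs was used only to obtain (1). So the theorem extends to weaker criteria, for example to Ex$^*$, where the final program may be wrong or undefined at finitely many places [3, 4].

**Corollary 4.1** *For a class $S$ the following are equivalent.*

(a) *$S$ is in* Num.

(b) *$[S]$ is* Ex$^*$-*learnable.*

(c) *Some learner converges on every function in $[S]$, and has different limits on any two of them which differ almost everywhere.*

**Proof** Theorem 3.1 shows that (a) implies (b). Two functions computed by the same program up to finitely many errors agree almost everywhere, so (b) implies (c). Condition (c) is preserved under Fact 2.2(b) and, for nonempty $S$, yields (1). The proof of Theorem 3.1 needs only (1) and convergence on $\Theta(S)$, so (c) implies (a). ∎

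For Ex-learning, the boundedness and invariance theorems [10, Theorems 2.4 and 2.5] now follow from the characterization instead of preceding it.

**Corollary 4.2** *Let $S$ be hyperrobustly* Ex-*learnable.*

(a) *One recursive function bounds every member of $S$ almost everywhere.*

(b) *If $\Psi_0, \Psi_1, \ldots$ is an effective list of recursive operators which map all total functions to total functions, then $\{\Psi_e(f) : e \ge 0,\ f \in S\}$ is* Ex-*learnable.*

**Proof** Take an enumerable family $f_0, f_1, \ldots$ containing $S$. For (a), use $x \mapsto \max_{i \le x} f_i(x)$. For (b), apply Fact 2.2(a) to the family of all $\Psi_e(f_i)$. ∎

## 5 Conclusion

The collapse of hyperrobust Ex-learning to Num rests on syntactic convergence. It is enough that the learner separates the constant continuations of each string and converges on one image of the class, under an operator built from the learner itself. The argument does not apply to behaviourally correct learners, whose guesses need not converge syntactically. For these, Ott and Stephan [10] showed that the collapse fails.

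## References

1. Jānis Bārzdiņš. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs, Latvian State University, Riga*, 210:82–88, 1974.
2. Jānis Bārzdiņš and Rūsiņš Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.
3. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
5. Mark Fulk. Robust separations in inductive inference. *Journal of Symbolic Logic*, 76:368–376, 2011. Preliminary version in FOCS 1990.
6. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
7. Sanjay Jain, Carl Smith and Rolf Wiehagen. On the power of learning robustly. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory* (COLT), pages 187–197. ACM Press, 1998.
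8. Sanjay Jain and Frank Stephan. A tour of robust learning. In *Computability and Models*. Springer, 2003.
9. Piergiorgio Odifreddi. *Classical Recursion Theory*. North-Holland, Amsterdam, 1989.
10. Matthias Ott and Frank Stephan. Avoiding coding tricks by hyperrobust learning. In *Computational Learning Theory* (EuroCOLT), Springer, 1999, doi:10.1007/3-540-49097-3_15. Journal version in *Theoretical Computer Science*, 284:161–180, 2002. Theorem numbers refer to the conference version.
11. Karlis Podnieks. Comparing various concepts of function prediction, Part 1. *Theory of Algorithms and Programs, Latvian State University, Riga*, 210:68–81, 1974.
12. Thomas Zeugmann and Sandra Zilles. Learning recursive functions: a survey. *Theoretical Computer Science*, 397:4–56, 2008.
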